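# Secant Stepsizes for Quasiconvex Programming without Lipschitz Continuity: Convergence and a Polynomial Threshold in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study projected gradient methods whose stepsizes $\lambda_k$ are computed from a secant estimate $L_k$ of the curvature, without function values or line search. The objective is continuously differentiable and quasiconvex, and attains its minimum over a closed convex set $C\subseteq\mathbb R^n$. With no Lipschitz or boundedness assumption, we prove that the rule $\lambda_k=\min\{(1+\eta)\lambda_{k-1},\eta/L_k\}$ gives convergence to a stationary point if $\eta\le cn^{-4}$, or if $\eta\le cn^{-2}$ and $C=\mathbb R^n$. The same holds for the PG-NGD algorithm. A polynomial dependence on $n$ is unavoidable: if $0<\alpha<1$ and $n\ge c_0\alpha^{-1}\ln(2/\alpha)$, every continuous gradient-based rule with $\lambda_k\ge\min\{\lambda_{k-1},\alpha/L_k\}$ diverges on some smooth coercive pseudoconvex function. Here $c$ and $c_0$ are absolute constants. We then give a variant with an adaptive tolerance that converges with finite length in every dimension. We also answer a question of Hoai, Hoang and Lara: when the gradient is Lipschitz, PG-NGD converges for all admissible parameters.

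**Keywords:** Quasiconvex programming, Projected gradient method, Adaptive stepsize, Quasi-Fejér convergence, Self-contracted sequences

**Mathematics Subject Classification:** 90C26; 90C30; 65K05.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and consider
$$\min\{f(x):x\in C\}.\tag{P}$$
Our only standing hypothesis is the following.

**Assumption 1.** *The function $f$ is continuously differentiable and quasiconvex on $C$, and the solution set $X^*$ of (P) is nonempty.*

From $x^0\in C$ and stepsizes $\lambda_k>0$, the projected gradient method computes
$$x^{k+1}=P_C\big(x^k-\lambda_k\nabla f(x^k)\big).\tag{1}$$
Many recent rules choose $\lambda_k$ from the secant estimate
$$L_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{\|x^k-x^{k-1}\|}.$$
We describe them by an upper and a lower bound, with the convention $1/0=+\infty$:
$$\lambda_k\le\min\{(1+\eta)\lambda_{k-1},\ \eta/L_k\},\tag{$U_\eta$}$$
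$$\lambda_k\ge\min\{\lambda_{k-1},\ \alpha/L_k\}.\tag{$B_\alpha$}$$
Equality in $(U_\eta)$ defines a rule that also satisfies $(B_\eta)$. Such methods never reject a step, so the objective may increase.

For convex $f$, Malitsky and Mishchenko [16, 17] and Latafat et al. [15] proved convergence of secant rules when $\nabla f$ is only locally Lipschitz. Their parameters do not depend on $n$.

For quasiconvex $f$, the classical results use a line search [14] or normalized steps of prescribed lengths [13]. The adaptive methods GDA of Thang and Hai [20] and MPG-NGD of Hoai, Hoang and Lara [10] use function values, and their analyses assume a globally Lipschitz gradient. Discussing related stepsizes, Kanzow, Krüger and Lehmann [12] remark that this assumption seems necessary for nonconvex objectives. The PG-NGD algorithm [11] uses gradients only. Its convergence for quasiconvex $f$ is left open in [10, Remark 2], even with a globally Lipschitz gradient. Relaxing that hypothesis for MPG-NGD is proposed there as future work.

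We show that secant rules can solve quasiconvex problems without any Lipschitz condition, and that the admissible tolerance is governed by the dimension. Under Assumption 1 we prove the following.

- If $\nabla f$ is Lipschitz on $C$, then PG-NGD converges to a stationary point for all admissible parameters (Theorem 3.3).
- Without this hypothesis, every run satisfying $(U_\eta)$ and some $(B_\alpha)$ converges to a stationary point if $\eta\le10^{-12}n^{-4}$. When $C=\mathbb R^n$, it suffices that $\eta\le10^{-8}n^{-2}$. This is our main result (Theorem 4.3).
- In dimension $n\ge c_0\alpha^{-1}\ln(2/\alpha)$, every continuous gradient-based rule satisfying $(B_\alpha)$ with $\alpha\in(0,1)$ can diverge. PG-NGD can also diverge in high dimension (Theorem 5.1).
- If the tolerance decreases to zero as a function of the distance travelled, however slowly, the iterates converge to a stationary point with finite length in every dimension (Theorem 6.2).

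For unconstrained problems, the largest fixed tolerance that a continuous gradient-based rule can afford therefore lies between the orders $n^{-2}$ and $(\ln n)/n$. We do not determine its exact order.

The proofs use quasi-Fejér convergence [6] and the mean-width argument for self-contracted curves [18, 7]. That argument has given length bounds for gradient and proximal gradient methods on convex functions [9, 4], with constants at least exponential in $n$. We combine it with a rank estimate, so that only the logarithm of such a constant enters our threshold.

Section 2 collects the tools. Sections 3 and 4 prove convergence with and without a Lipschitz gradient. Section 5 constructs the divergent runs, Section 6 presents the modified algorithm, and Section 7 concludes. Two technical constructions are given in the Appendix.

## 2 Preliminaries

Write $g^k=\nabla f(x^k)$, $d^k=x^{k+1}-x^k$ and $s_k=\|d^k\|$. Let $\mathbb B$ be the closed unit ball.

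**Definition 2.1.** A point $\bar x\in C$ is *stationary* if $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ for all $y\in C$. The function $f$ is *quasiconvex* if its sublevel sets in $C$ are convex. It is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$ for all $x,y\in C$.

The characterization of the projection [3] gives
$$\langle d^k+\lambda_kg^k,\ y-x^{k+1}\rangle\ge0,\quad\forall\,y\in C.\tag{2}$$
If $s_k=0$, then $x^k$ is stationary and the method stops. We therefore consider infinite runs with $s_k>0$ for all $k$, and we ignore stopping tests in convergence statements.

**Lemma 2.1.** [2] *If $x,z\in C$ and $f(z)\le f(x)$, then $\langle\nabla f(x),z-x\rangle\le0$.*

**Lemma 2.2.** [19] *Every convex body $W\subset\mathbb R^n$ satisfies $\operatorname{vol}(W-W)\le\binom{2n}{n}\operatorname{vol}W\le4^n\operatorname{vol}W$.*

**Lemma 2.3.** [21] *Unit vectors $v^1,\dots,v^p\in\mathbb R^n$ satisfy $\sum_{i,j}\langle v^i,v^j\rangle^2\ge p^2/n$.*

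The next lemma is a version of the argument of Manselli and Pucci [18]. A single-exponential length bound for successive projections onto nested convex sets appears in [1].

**Lemma 2.4.** *Let $y^0,\dots,y^p\in\mathbb R^n$ satisfy*
$$\langle y^j-y^i,y^l-y^i\rangle\ge\tfrac14\|y^j-y^i\|^2,\quad i<j\le l.\tag{3}$$

*(i) For each $i<p$, the following set has volume at least $8^{-n}\operatorname{vol}\mathbb B$:*
$$\{u\in\mathbb B:\ \langle u,y^l-y^i\rangle\ge\tfrac18\|y^{i+1}-y^i\|\ \text{ for all }l>i\}.$$

*(ii) $\sum_{i<p}\|y^{i+1}-y^i\|\le8^{n+1}\operatorname{diam}\{y^0,\dots,y^p\}$.*

*Proof.* (i): Let $K$ be the convex cone generated by the vectors $y^l-y^i$, $l>i$. By (3), $K$ is contained in its dual cone $K^*$. Put $W=K^*\cap\mathbb B$. Moreau's decomposition writes each point of $\mathbb B$ as a difference of orthogonal vectors from $K$ and $K^*$. Hence $\mathbb B\subseteq W-W$, and Lemma 2.2 gives $\operatorname{vol}W\ge4^{-n}\operatorname{vol}\mathbb B$. Let $e$ be the unit vector along $y^{i+1}-y^i$, or $e=0$ if this difference vanishes. By (3), the set in question contains $(W+e)/2$.

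(ii): The quantity $\min_{l\ge i}\langle u,y^l\rangle$ is non-decreasing in $i$. By (i), its average over $u\in\mathbb B$ increases by at least $8^{-n-1}\|y^{i+1}-y^i\|$ at step $i$. Its total increase is at most the diameter. □

## 3 Convergence of PG-NGD for a quasiconvex function with Lipschitz gradient

We recall the algorithm in the form considered in [10].

---

**Algorithm 1 (PG-NGD)** [11]

**Step 0.** Take $x^0\in C$, $\lambda_0>0$, $0<\eta_1<\eta_0<1$, $\varepsilon>0$ and a positive summable sequence $\{\varepsilon_k\}$. Compute $x^1$ by (1) and put $k=1$.

**Step 1.** If $\lambda_{k-1}L_k>\eta_0$, put $\lambda_k=\eta_1/L_k$. Otherwise put $\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1}$.

**Step 2.** Compute $x^{k+1}$ by (1).

**Step 3.** Stop if $s_k/\lambda_k<\varepsilon$. Otherwise increase $k$ by one and go to Step 1.

---

This algorithm satisfies $(B_{\eta_1})$. For every $\eta>\eta_0$, it satisfies $(U_\eta)$ for all large $k$.

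For an arbitrary run of (1), define $w^0=-\lambda_0g^0$ and, for $k\ge1$,
$$\theta_k=\lambda_k/\lambda_{k-1},\qquad w^k=\theta_kd^{k-1}-\lambda_k(g^k-g^{k-1}).$$
Put $\sigma_k=\|w^k\|$. The vector $w^k$ is the gradient step corrected by the normal vector from the previous projection, a device also used in [17]. If $C=\mathbb R^n$, then $w^k=d^k$.

**Lemma 3.1.** *For every $k$ we have $\|w^k-d^k\|^2\le\sigma_k^2-s_k^2$, and in particular $s_k\le\sigma_k$. If $z\in C$ and $f(z)\le f(x^k)$, then*
$$\langle w^k,z-x^k\rangle\ge0,\tag{4}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\sigma_k^2.\tag{5}$$

*Proof.* The vector $w^k+\lambda_kg^k$ is zero for $k=0$, and equals $\theta_k(d^{k-1}+\lambda_{k-1}g^{k-1})$ otherwise. By (2),
$$\langle w^k,y-x^k\rangle\ge-\lambda_k\langle g^k,y-x^k\rangle,\quad\forall\,y\in C.$$
With $y=z$, Lemma 2.1 gives (4). Taking $y=x^{k+1}$ here and $y=x^k$ in (2), we get
$$\langle w^k,d^k\rangle\ge-\lambda_k\langle g^k,d^k\rangle\ge s_k^2,$$
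which proves the first assertion. Finally, (2) and Lemma 2.1 yield
$$\begin{aligned}\|x^{k+1}-z\|^2-\|x^k-z\|^2&\le-s_k^2+2\lambda_k\langle g^k,z-x^{k+1}\rangle\\&\le-s_k^2-2\lambda_k\langle g^k,d^k\rangle\le-s_k^2+2\langle w^k,d^k\rangle\le\sigma_k^2.\qquad\square\end{aligned}$$

The next lemma does not require the objective values to decrease.

**Lemma 3.2.** *Let Assumption 1 hold.*

*(i) If $\sum_k\sigma_k^2<+\infty$, then $\{x^k\}$ converges.*

*(ii) If $x^k\to\bar x$ and $(B_\alpha)$ holds for some $\alpha>0$ and all large $k$, then $\bar x$ is stationary.*

*Proof.* (i): Let $T$ be the set of $z\in C$ for which $\|x^k-z\|$ has a finite limit. This set is closed. By (5), it contains every $z$ with $f(z)\le f(x^k)$ for all large $k$. In particular $X^*\subseteq T$, so $\{x^k\}$ is bounded.

Put $\hat f=\liminf f(x^k)$. If $f(x^k)\ge\hat f$ for all large $k$, then a cluster point with value $\hat f$ belongs to $T$. Otherwise infinitely many iterates have value below $\hat f$. Each of them belongs to $T$, and so do their cluster points. In both cases $T$ contains a cluster point, which must then be the limit.

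(ii): Suppose that $\langle\nabla f(\bar x),y-\bar x\rangle<0$ for some $y\in C$. By (2), $s_k/\lambda_k\ge c>0$ for large $k$. Hence $\lambda_kL_{k+1}\le\|g^{k+1}-g^k\|/c\to0$. By $(B_\alpha)$, the stepsizes are eventually non-decreasing. Then $s_k\ge c\lambda_k$ contradicts $s_k\to0$. □

**Theorem 3.3.** *Let Assumption 1 hold and let $\{x^k\}$ be generated by Algorithm 1. Suppose that $\nabla f$ is $L$-Lipschitz on $C$, or just on the convex hull of the iterates. Then $\{x^k\}$ converges to a stationary point, and the stopping test is met within $O(\varepsilon^{-2})$ iterations.*

*Proof.* We have
$$\min\{\lambda_0,\eta_1/L\}\le\lambda_k\le\bar\lambda:=\lambda_0\prod_i(1+\varepsilon_i).$$
Each reduction multiplies the stepsize by less than $\eta_1/\eta_0$, so there are finitely many reductions, as in [11]. For large $k$, therefore, $\lambda_kL_{k+1}\le\eta_0$ and
$$\langle g^{k+1},d^k\rangle\le\langle g^k,d^k\rangle+L_{k+1}s_k^2\le-(1-\eta_0)s_k^2/\lambda_k<0.$$
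By Lemma 2.1, $f(x^{k+1})<f(x^k+td^k)$ for every $t\in[0,1)$. The case $t=0$ is [10, Lemma 3.3]. We take instead $t=\min\{1/2,1/(L\bar\lambda)\}$. The descent lemma [3] then gives
$$f(x^{k+1})\le f(x^k)-\frac{t}{\lambda_k}s_k^2+\frac{Lt^2}{2}s_k^2\le f(x^k)-\frac{t}{2\bar\lambda}s_k^2.$$
Thus $\sum s_k^2<+\infty$. Since $\sigma_{k+1}\le2(1+\varepsilon_k)s_k$, Lemma 3.2 applies. The complexity bound follows from $\sum(s_k/\lambda_k)^2<+\infty$. □

**Remark 1.** This settles the question in [10, Remark 2]. The proof bounds $\sum s_k^2$ by the decrease of $f$, and it uses the Lipschitz condition to do so. The next section bounds this sum geometrically.

## 4 Convergence of secant rules without Lipschitz continuity

Define
$$\ell_k=(1+9\eta)\sigma_k^2-\sigma_{k+1}^2,\qquad Q(a,b)=\sum_{k=a}^{b-1}\sigma_k^2.$$
We first show that a sharp turn, or an increase of $f$, forces the run to slow down.

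**Lemma 4.1.** *Suppose that $(U_\eta)$ holds for all $k\ge1$, with $\eta\le1/16$. Then, for all $k\ge0$:*

*(i) $\sigma_{k+1}\le(\theta_{k+1}+\eta)s_k\le(1+2\eta)s_k$;*

*(ii) $\ell_k\ge\|w^k-d^k\|^2+(s_k+\sigma_{k+1})\|w^{k+1}-d^k\|\ge\|w^k-d^k\|^2+\|w^{k+1}-d^k\|^2$;*

*(iii) if $f(x^{k+1})\ge f(x^k)$, then $\sigma_{k+1}\le\eta\sigma_k$.*

*Proof.* Write $w^{k+1}=\theta d^k+e$, where $0<\theta=\theta_{k+1}\le1+\eta$ and $\|e\|\le\eta s_k$. This gives (i).

Since $|1-\theta|+\theta\le1+2\eta$, it also gives
$$\|w^{k+1}-d^k\|\le(1+4\eta)s_k-\sigma_{k+1}.$$
Multiply by $(1+4\eta)s_k+\sigma_{k+1}$ and use $(1+4\eta)^2\le1+9\eta$. We obtain
$$(s_k+\sigma_{k+1})\|w^{k+1}-d^k\|\le(1+9\eta)s_k^2-\sigma_{k+1}^2.$$
Together with the first assertion of Lemma 3.1, this proves (ii).

In case (iii), inequality (4) at index $k+1$ gives $\langle w^{k+1},d^k\rangle\le0$. Hence $\sigma_{k+1}^2\le\langle w^{k+1},e\rangle\le\eta s_k\sigma_{k+1}$. □

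Fix the constants
$$J=26000n^2,\qquad\kappa=\begin{cases}1,&C=\mathbb R^n,\\J,&\text{otherwise,}\end{cases}\qquad A=104\kappa J,\qquad\bar\eta=\frac1{9A}.\tag{6}$$
Then $\bar\eta>10^{-12}n^{-4}$. If $C=\mathbb R^n$, then $\bar\eta>10^{-8}n^{-2}$.

**Lemma 4.2.** *Let Assumption 1 hold, and let $(U_\eta)$ hold for all $k\ge1$ with $\eta\le\bar\eta$. If $a<b$ and $z\in C$ satisfies $f(z)\le f(x^k)$ for $a\le k<b$, then*
$$Q(a,b)\le A\sigma_a^2+\tfrac14\|x^a-z\|^2.\tag{7}$$

*Proof.* Suppose that $(a,b,z)$ violates (7) with $b-a$ minimal, and put $Q=Q(a,b)$. Then $\sigma_a^2<Q/A$ and $\|x^a-z\|^2<4Q$. By (5), the points $x^a,\dots,x^b$ lie within $\sqrt{5Q}$ of $z$. Thus
$$\|x^k-x^l\|^2\le20Q,\quad a\le k,l\le b.\tag{8}$$
Moreover $\ell_i\ge0$, and for $a\le k\le b$,
$$\sigma_k^2+\sum_{i=a}^{k-1}\ell_i=\sigma_a^2+9\eta\,Q(a,k)\le\frac{2Q}{A}.\tag{9}$$

The *mass* of a set of indices in $[a,b)$ is the sum of $\sigma_k^2$ over that set. An index $k\in[a,b]$ is a *record* if $f(x^k)<f(x^i)$ for all $a\le i<k$. In particular, $a$ is a record. We show in four steps that the total mass is less than $Q$.

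*Step 1: indices that are not records.* Let $\{r+1,\dots,r'-1\}$ be a maximal interval of non-records in $[a,b)$. Then $r$ is a record, and $f(x^r)\le f(x^k)$ on this interval. By minimality, (7) holds for $(r+1,r',x^r)$. With Lemma 4.1(iii),
$$Q(r+1,r')\le A\eta^2\sigma_r^2+\tfrac14\sigma_r^2\le\tfrac12\sigma_r^2\le\ell_r.$$
By (9), the non-records have mass at most $2Q/A$.

*Step 2: slow records.* Put $\nu=8^{-n-3}\sqrt{Q/A}$. Call a record $k<b$ *slow* if $\sigma_k\le\nu$. We claim that the slow records have mass at most $Q/8$, and we may assume that there is at least one.

Let $k_0$ be the first slow record. Let $k_{i+1}$ be the first later slow record with $Q(k_i,k_{i+1})\ge2A\nu^2$, and let $k_p$ be the last index so obtained. Put $y^i=x^{k_i}$.

For $i<j$, minimality allows us to apply (7) to $(k_i,k_j,y^j)$. Since $A\sigma_{k_i}^2\le\frac12Q(k_i,k_j)$, we get
$$2A\nu^2\le Q(k_i,k_j)\le\tfrac12\|y^i-y^j\|^2.$$
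For $i<j\le l$, summing (5) with $z=y^l$ now gives
$$\|y^j-y^l\|^2\le\|y^i-y^l\|^2+\tfrac12\|y^i-y^j\|^2,$$
which is (3). Lemma 2.4(ii) and (8) yield $2p\sqrt A\,\nu\le8^{n+1}\sqrt{20Q}$.

The slow records in each interval $[k_i,k_{i+1})$, and in $[k_p,b)$, have mass at most $2A\nu^2+\nu^2\le3A\nu^2$. Their total mass is therefore at most
$$3A\nu^2(p+1)\le\Big(\frac{3\sqrt{20}}{128}+3\cdot8^{-2n-6}\Big)Q\le\frac Q8.$$

*Step 3: reduction to straight windows.* Divide $[a,b)$ into consecutive windows of $J$ indices and a remainder of fewer than $J$ indices. By (9), the remainder has mass at most $2JQ/A$.

For a window $W=\{t,\dots,t+J-1\}$, let $M_W=\max_{k\in W}\sigma_k$, attained at $k^*$. The mass of $W$ is at most $JM_W^2$. Call $W$ *straight* if every entry of the list
$$w^t,\ d^t,\ w^{t+1},\ \dots,\ d^{t+J-1},\ w^{t+J}$$
lies in the closed ball of radius $M_W/2$ about $w^{k^*}$.

Suppose that $W$ is not straight. Then the $2J$ consecutive distances in the list add up to more than $M_W/2$. Lemma 4.1(ii) and the Cauchy–Schwarz inequality give $M_W^2\le8J\sum_{k\in W}\ell_k$.

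If $C=\mathbb R^n$, then $d^k=w^k$ and this can be improved. Follow the list from $w^{k^*}$ toward an entry outside the ball, and stop at the first such entry. Each move has an endpoint of norm at least $M_W/2$, and the moves have total length more than $M_W/2$. The first inequality of Lemma 4.1(ii) gives $\sum_{k\in W}\ell_k\ge M_W^2/4$.

In both cases $M_W^2\le8\kappa\sum_{k\in W}\ell_k$. By (9), the windows that are not straight have mass at most $16\kappa JQ/A$.

A straight window has mass at most $4J\sigma_t^2$. By Step 1, the straight windows whose first index is not a record have mass at most $8JQ/A$. The mass counted in this step is thus at most
$$26\kappa JQ/A=Q/4.$$

*Step 4: the rank estimate.* Each remaining window is straight and starts at a record. On such a window $\sigma_{k+1}\ge M_W/2>\eta\sigma_k$. By Lemma 4.1(iii), all of $t,\dots,t+J$ are records. The windows with $M_W\le\nu$ consist of slow records and were counted in Step 2.

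By (9), $M_W\le2^{3n+10}\nu$. The other windows therefore fall into at most $3n+10\le13n$ classes of the form $\rho<M_W\le2\rho$. Fix a nonempty class, with starting indices $t_1<\dots<t_q$, and put $D_i=x^{t_i+J}-x^{t_i}$. Straightness gives $\|D_i\|\ge J\rho/2$.

Fix $j$. Since $t_j$ and $t_j+J$ are records, (5) shows that the sequences
$$u_k=\|x^k-x^{t_j}\|^2-Q(a,k),\qquad u_k'=\|x^k-x^{t_j+J}\|^2-Q(a,k)$$
are non-increasing for $a\le k\le t_j$. By (8), each has total variation at most $21Q$ there. Their difference is $2\langle x^k,D_j\rangle$ plus a constant. Consequently,
$$\sum_{i<j}|\langle D_i,D_j\rangle|\le21Q\qquad\text{for each }j.$$

Apply Lemma 2.3 to $v^i=D_i/\|D_i\|$, using $\langle v^i,v^j\rangle^2\le|\langle v^i,v^j\rangle|$. By (8), $1\le80Q/(J\rho)^2$, so
$$\frac{q^2}{n}\le q+2q\,\frac{84Q}{(J\rho)^2}\le\frac{248\,qQ}{(J\rho)^2}.$$
The class has mass at most $4qJ\rho^2\le992nQ/J$. All the classes together have mass at most $12896n^2Q/J\le Q/2$.

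Adding the contributions gives $Q\le Q/8+Q/4+Q/2$. This contradicts $Q>0$. □

**Theorem 4.3.** *Let Assumption 1 hold and let $\bar\eta$ be given by (6). Suppose that a run of (1) satisfies $(U_\eta)$ and $(B_\alpha)$ for all large $k$, where $0<\eta\le\bar\eta$ and $\alpha>0$. Then $\sum_k\|x^{k+1}-x^k\|^2<+\infty$, and $\{x^k\}$ converges to a stationary point of (P). If $f$ is pseudoconvex, the limit solves (P).*

*Proof.* After dropping finitely many iterations, we may assume that $(U_\eta)$ holds for all $k\ge1$. Lemma 4.2 with $a=0$ and $z\in X^*$ gives
$$\sum_ks_k^2\le\sum_k\sigma_k^2\le A\sigma_0^2+\tfrac14\|x^0-z\|^2.$$
Now apply Lemma 3.2. The last assertion follows from Definition 2.1. □

**Corollary 4.4.** *Under Assumption 1, Algorithm 1 with $\eta_0<\bar\eta$ converges to a stationary point for every choice of $x^0$, $\lambda_0$, $\eta_1$ and $\{\varepsilon_k\}$.*

## 5 Divergence of secant rules in high dimension

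**Definition 5.1.** A *gradient-based rule* assigns $\lambda_k\in(0,+\infty)$ as a function of $x^0,\dots,x^k$, $g^0,\dots,g^k$ and $\lambda_0,\dots,\lambda_{k-1}$. It is *continuous* if this function is continuous in $g^k$. It *satisfies* $(B_\alpha)$ if that inequality holds for all values of the arguments with $x^k\ne x^{k-1}$.

Equality in $(U_\eta)$ defines such a rule. Another example, with $\alpha=1/2$, is the rule $\lambda_k=\min\{\sqrt{1+\theta_{k-1}}\,\lambda_{k-1},1/(2L_k)\}$ of [16], started with a finite $\theta_0\ge0$.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. Fix $\lambda_0>0$ and one of the following methods:*

*(a) a continuous gradient-based rule satisfying $(B_\alpha)$, where $0<\alpha<1$;*

*(b) Algorithm 1 with any admissible parameters, in which case put $\alpha=\eta_1(1-\eta_0)$.*

*If $n\ge c_0\alpha^{-1}\ln(2/\alpha)$, there are a coercive pseudoconvex $f\in C^\infty(\mathbb R^n)$ with a unique minimizer and a point $x^0$ for which the method, with $C=\mathbb R^n$, gives $\|x^k\|\to+\infty$ and $f(x^k)\to+\infty$.*

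*Proof.* We construct first the points, then the stepsizes, and finally the function. In case (a), set $\varepsilon_k=0$. Put
$$\omega=\frac\alpha{16},\quad\mu=\frac{\omega^2}{400},\quad\beta=1+\mu,\quad\delta=\frac{\mu\alpha}{16},\quad m=\Big\lceil\frac{800\ln(1/\delta)}{\omega}\Big\rceil,\quad N=\Big\lfloor\frac{\pi m}\omega\Big\rfloor.$$
Since $N\ge3m/\omega$, we have $G:=\beta^N\ge e^{\mu N/2}\ge\delta^{-3}$.

Lemma A.1 provides vectors $y^j\in\mathbb R^{4m-1}$ with $\|y^j\|=\beta^j$ whose differences $v^j=y^{j+1}-y^j$ satisfy
$$\mu\beta^j\le\|v^j\|\le\beta^j,\qquad\|v^{j+1}-v^j\|\le3\omega\|v^j\|,\tag{10}$$
$$\langle v^j,y^j\rangle\le-\mu\beta^{2j},\qquad\langle v^j,y^l\rangle\ge0\ \text{ for }j<l\le N.\tag{11}$$
For a suitable $c_0$ we have $n\ge8m-1$. Choose a unit vector $e$ and two copies $V_0,V_1$ of $\mathbb R^{4m-1}$ in $\mathbb R^n$, mutually orthogonal.

*Step 1: the points.* The run consists of blocks. Choose $M\ge1$ with $\varepsilon_k\le\alpha/2$ for $k\ge M$. Put
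$$t_0=1,\qquad t_{k+1}=(1+\varepsilon_k)t_k,\qquad r_i=\delta t_M(\delta G)^{i-1}.$$
Block $0$ consists of $x^k=(t_k+\dots+t_M)e$ for $0\le k\le M$. The next point is $x^{M+1}=r_1y^0\in V_1$.

For $i\ge1$, call $V_{i\bmod2}$ the *active* space of block $i$, and the other copy its *passive* space. Block $i$ has $N+1$ points in $V_0\oplus V_1$. Their active components are $r_iy^0,\dots,r_iy^N$, and their passive component is constant. The step from the last point changes the active component to $r_iy^{N+1}$ and the passive component to $r_{i+1}y^0$. The result is the first point of block $i+1$. Since $r_i\to+\infty$, we have $\|x^k\|\to+\infty$.

For $i\ge1$, let $Z_i$ be the set of points whose active component has norm at most $\mu r_i/2$ and whose passive component has norm at most $2r_i/\delta$. It contains $(\mu r_i/2)\mathbb B$. It also contains all earlier blocks, because
$$2Gr_{i-2}=\frac{2r_i}{\delta^2G}\le\frac{\mu r_i}2,\qquad2Gr_{i-1}=\frac{2r_i}\delta.$$
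The passive component of block $i$ itself has norm at most $2r_i/\delta$. So the passive part $p_i$ of its last step satisfies
$$\|p_i\|\le\delta Gr_i+2r_i/\delta\le2\delta Gr_i.$$

We verify three properties.

(T1) *If $k$ and $k+1$ are in the same block, then $\|d^{k+1}-(1+\varepsilon_k)d^k\|\le\alpha(1+\varepsilon_k)s_k$.*

In block $0$ the left side is $0$ or $\delta(1+\varepsilon_k)s_k$. In block $i\ge1$, the penultimate step has length at least $\mu Gr_i/2$. Hence (10) gives $\|d^{k+1}-d^k\|\le(3\omega+4\delta/\mu)s_k\le\alpha s_k/2$ throughout the block. Since $\varepsilon_k\le\alpha/2$ there, (T1) follows.

(T2) *If $k$ ends a block, then $s_{k+1}<\alpha s_k$.*

Indeed, if $k$ ends block $i\ge0$, then $s_{k+1}\le r_{i+1}\le(\delta/\mu)s_k$.

(T3) *We have $\langle d^k,z-x^k\rangle>0$ if $z$ is a later point in the block of $x^k$. The same holds for $z=0$ in block $0$, and for $z\in Z_i$ in block $i\ge1$.*

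This is immediate in block $0$. For later points of the other blocks it follows from (11). Now let $z\in Z_i$, and let $x^k$ have active component $r_iy^j$. The active part of the inner product is at least
$$r_i^2(\mu\beta^{2j}-\mu\beta^j/2)\ge\mu r_i^2\beta^{2j}/2.$$
The passive part vanishes unless $j=N$. In that case it is at least $-4\|p_i\|r_i/\delta\ge-8Gr_i^2$. The sum is positive because $\mu G>16$.

*Step 2: the stepsizes.* We choose $\lambda_k$ inductively so that the method returns these stepsizes when given the gradients $g^k=-d^k/\lambda_k$. Given $\lambda_k$, put $g(\theta)=-d^{k+1}/(\theta\lambda_k)$ for $\theta>0$. The corresponding secant estimate is
$$L(\theta)=\frac{\|d^{k+1}-\theta d^k\|}{\theta\lambda_ks_k}.$$
We need a value of $\theta$ for which the method returns $\theta\lambda_k$ when $g^{k+1}=g(\theta)$.

In case (a), some $\theta\in(0,1]$ satisfies $\|d^{k+1}-\theta d^k\|\le\alpha s_k$: take $\theta=1$ under (T1), and $\theta$ small under (T2). For this $\theta$, $(B_\alpha)$ shows that the rule returns at least $\theta\lambda_k$. As $\theta\to+\infty$ we have $g(\theta)\to0$, so the returned value stays bounded. The intermediate value theorem gives the required $\theta$.

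In case (b), under (T1) take $\theta=1+\varepsilon_k$. Then $\lambda_kL(\theta)\le\alpha\le\eta_0$, and the method returns $\theta\lambda_k$. Under (T2), the quantity $\|d^{k+1}-\theta d^k\|$ is less than $\eta_1s_k$ at $\theta=0$. At $\theta=\eta_1/\eta_0$ it exceeds $(\eta_1/\eta_0-\alpha)s_k\ge\eta_1s_k$. It therefore equals $\eta_1s_k$ at some $\theta\in(0,\eta_1/\eta_0)$. There $\lambda_kL(\theta)=\eta_1/\theta>\eta_0$, and the method returns $\eta_1/L(\theta)=\theta\lambda_k$.

*Step 3: the function.* List the points block by block, reversing the order inside each block. By (T3), this list and the vectors $g^k$ satisfy the hypotheses of Lemma A.2. That lemma gives the required $f$, with $\nabla f(x^k)=g^k$ for all $k$. Coercivity gives $f(x^k)\to+\infty$. □

**Remark 2.** In case (b) the stepsizes are bounded and $s_k\to+\infty$, so $\|\nabla f(x^k)\|\to+\infty$ as well. The function $f$ has a locally Lipschitz gradient. Thus local Lipschitz continuity does not suffice in Theorem 3.3, even for coercive objectives.

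## 6 A modified algorithm that converges in every dimension

Theorem 5.1 concerns tolerances fixed in advance. We now let the run select its own tolerance.

---

**Algorithm 2**

**Step 0.** Take $x^0\in C$, $\lambda_0>0$, $\varepsilon>0$ and a non-increasing function $\psi:[0,+\infty)\to(0,+\infty)$ that tends to zero, for example $\psi(t)=1/(2\ln(3+t))$. Compute $x^1$ by (1) and put $k=1$.

**Step 1.** Put $\tau_k=\psi(s_0+\dots+s_{k-1})$ and $\lambda_k=\min\{(1+\tau_k)\lambda_{k-1},\ \tau_k/L_k\}$.

**Step 2.** Compute $x^{k+1}$ by (1).

**Step 3.** Stop if $s_k/\lambda_k<\varepsilon$. Otherwise increase $k$ by one and go to Step 1.

---

**Lemma 6.1.** *Let Assumption 1 hold, and let $(U_\eta)$ hold for all $k\ge1$ with $\eta\le8^{-n-3}$. Then, for every $z\in X^*$,*
$$\sum_ks_k\le8^{n+2}\big(\|x^0-z\|+s_0\big).$$

*Proof.* Put $K_k=\{y\in C:f(y)\le f(x^{k+1})\}$. We first find small errors $e^k$ with
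$$x^{k+1}=P_{K_k}(x^k+e^k).$$
If $\theta_{k+1}\ge1/4$, then (4) allows $e^k=d^k-w^{k+1}/\theta_{k+1}$, which has norm at most $4\eta s_k$. Otherwise take $e^k=d^k$; in this case Lemma 4.1(i) gives $s_{k+1}\le s_k/2$. Since always $s_{k+1}\le(1+2\eta)s_k$, in both cases
$$\|e^k\|\le8\eta s_k+2(s_k-s_{k+1}).$$
Fix $N$, and put $E_k=\sum_{i<k}\|e^i\|$ and $\Lambda=\sum_{k<N}s_k$. Then $E_N\le8\eta\Lambda+2s_0$.

Fix $k<N$ and consider the unperturbed sequence $y^k=x^k$, $y^{l+1}=P_{K_l}(y^l)$. Nonexpansiveness gives $\|y^l-x^l\|\le E_l-E_k$. Any two of the sets $K_i$ are comparable by inclusion, so induction gives $y^l\in K_k\cap\dots\cap K_{l-1}$. Hence $\|y^i-y^l\|$ is non-increasing in $i$ for $k\le i\le l$, which implies (3).

For $u\in\mathbb B$, define
$$\Phi_k(u)=\min_{k\le l\le N}\big(\langle u,x^l-z\rangle+E_l\big).$$
This is non-decreasing in $k$. Let $u$ belong to the set given by Lemma 2.4(i) at the point $y^k$. For every $l>k$,
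$$\langle u,x^l-z\rangle+E_l\ge\langle u,y^l-z\rangle+E_k\ge\Phi_k(u)+\tfrac18\|y^{k+1}-x^k\|.$$
So the average of $\Phi_{k+1}-\Phi_k$ over $\mathbb B$ is at least $8^{-n-1}(s_k-\|e^k\|)$.

The average of $\Phi_N$ is $E_N$. Also $\Phi_0\ge-\|x^0-z\|$, because $\|x^l-z\|\le\|x^0-z\|+E_l$. Summing over $k$ gives
$$\Lambda\le E_N+8^{n+1}(E_N+\|x^0-z\|)\le\tfrac14\Lambda+2\cdot8^{n+1}(\|x^0-z\|+2s_0).$$
The bound follows, since $N$ is arbitrary. □

**Theorem 6.2.** *Let Assumption 1 hold and let $\{x^k\}$ be generated by Algorithm 2. Then:*

*(i) $\sum_k\|x^{k+1}-x^k\|<+\infty$ and $\inf_k\tau_k>0$;*

*(ii) $\{x^k\}$ converges to a stationary point, which solves (P) if $f$ is pseudoconvex;*

*(iii) if $\nabla f$ is locally Lipschitz on $C$, then $\inf_k\lambda_k>0$ and $\min_{k\le K}s_k/\lambda_k=o(1/K)$.*

*Proof.* (i): If the length were infinite, then $\tau_k\to0$. Lemma 6.1 would then apply to a tail of the run, a contradiction. So the length $\Lambda$ is finite, and $\tau_k\ge\alpha:=\psi(\Lambda)>0$.

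(ii): By (i), the sequence converges and satisfies $(B_\alpha)$. Apply Lemma 3.2(ii).

(iii): The gradient is $L$-Lipschitz on the compact closure of the iterates, for some $L>0$. Thus $\lambda_k\ge\min\{\lambda_0,\alpha/L\}$ and $\sum s_k/\lambda_k<+\infty$. Consequently,
$$\min_{k\le K}\frac{s_k}{\lambda_k}\le\frac2K\sum_{k\ge K/2}\frac{s_k}{\lambda_k}=o(1/K).\qquad\square$$

**Remark 3.** By (i), the stepsize may grow geometrically at any stage of the run, whereas its total growth is bounded in PG-NGD and MPG-NGD. The rate in (iii) is asymptotic for each fixed problem. No uniformity in the dimension is claimed.

## 7 Conclusion

Secant stepsizes give convergence to a stationary point on every solvable, continuously differentiable quasiconvex program when their tolerance is polynomially small in the dimension. For continuous gradient-based rules with a fixed tolerance, and for PG-NGD, some polynomial restriction is necessary. It disappears for PG-NGD when the gradient is globally Lipschitz, and Algorithm 2 avoids it by adapting the tolerance.

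The constants in (6) are far from practical, and we have not tested Algorithm 2 numerically. The exact order of the critical tolerance remains open. In the unconstrained case, the gap between $n^{-2}$ and $(\ln n)/n$ comes mainly from the sum over $O(n)$ scales in Step 4 of Lemma 4.2.

## Appendix A

The first lemma constructs an expanding discrete helix from the Jackson kernel. Helices are used in [8] to build long curves satisfying a cone condition.

**Lemma A.1.** *Let $0<\omega\le1/16$ and let $m\ge2$ be an integer. Put $\mu=\omega^2/400$, $\beta=1+\mu$ and $N=\lfloor\pi m/\omega\rfloor$. There are vectors $y^j\in\mathbb R^{4m-1}$, $j\ge0$, with $\|y^j\|=\beta^j$ that satisfy (10) and (11).*

*Proof.* Let
$$F(t)=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^4=F_0+2\sum_{r=1}^{2m-2}F_r\cos rt.$$
Up to the factor $m^{-4}$, the sequence $(F_r)_{r\in\mathbb Z}$ is the convolution of $\max\{m-|r|,0\}$ with itself. A convolution of nonnegative symmetric unimodal sequences is symmetric and unimodal. Hence $F_r$ is non-increasing for $r\ge0$, and
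$$F(t)\sin t=\sum_{r=1}^{2m-1}(F_{r-1}-F_{r+1})\sin rt$$
has nonnegative coefficients.

Define
$$Z=\int_0^\pi F(u)\sin u\,du,\qquad c(t)=\frac1Z\int_t^\pi F(u)\sin u\,du.$$
On $[0,\pi]$, the function $c$ is nonnegative and non-increasing, with $c(0)=1$. Moreover $c(t)=\sum_{r=0}^{2m-1}a_r\cos rt$ with all $a_r\ge0$. For $r=0$, this holds because $a_0$ is the mean of $c$ over $[0,\pi]$.

From $F(u)\le\min\{1,(\pi/(mu))^4\}$ we get $Z\le(\pi/m)^2$. Put $\vartheta=\omega/m$. On $[0,\vartheta]$ we have $F(u)\sin u\ge(2/\pi)^5u$, so
$$1-c(\vartheta)\ge16\omega^2/\pi^7\ge2\mu.$$

Let $U$ be the orthogonal map on $\mathbb R\oplus(\mathbb R^2)^{2m-1}$ that fixes the first coordinate and rotates the $r$-th plane by the angle $r\vartheta$. Put
$$y^0=(\sqrt{a_0};\ \sqrt{a_1},0;\ \dots;\ \sqrt{a_{2m-1}},0),\qquad y^j=(\beta U)^jy^0.$$
Then $\langle y^j,y^l\rangle=\beta^{j+l}c((l-j)\vartheta)$, and $\|\beta U-I\|\le\mu+2\omega\le3\omega$.

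We have $v^j=(\beta U-I)y^j$ and $v^{j+1}-v^j=(\beta U-I)v^j$. Together with $\|v^j\|\ge\|y^{j+1}\|-\|y^j\|$, this gives (10). Next,
$$\langle v^j,y^j\rangle=\beta^{2j}(\beta c(\vartheta)-1)\le-\mu\beta^{2j}.$$
Finally, for $j<l\le N$ we have $(l-j)\vartheta\le\pi$, so
$$\langle v^j,y^l\rangle=\beta^{j+l}\big(\beta c((l-j-1)\vartheta)-c((l-j)\vartheta)\big)\ge0.\qquad\square$$

The second lemma is an elementary interpolation result in the spirit of [5].

**Lemma A.2.** *Let $p^i,q^i\in\mathbb R^n$ and $\rho_i\ge0$ for $i\ge1$, with $\rho_i\to+\infty$. Suppose that*
$$\langle q^i,z-p^i\rangle<0\quad\text{for all }z\in S_i:=\{p^1,\dots,p^{i-1}\}\cup\rho_i\mathbb B.$$
*Then there is a coercive pseudoconvex $f\in C^\infty(\mathbb R^n)$, with unique minimizer $0$, such that $\nabla f(p^i)=q^i$ for all $i$.*

*Proof.* Fix a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and has $\chi(1)>0$ and $\chi'(1)=1$. Put $h_0(x)=\|x\|^2$ and $p^0=0$.

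Suppose that $h_{i-1}$ is given. By compactness, there is $a>0$ with $\langle q^i,z-p^i\rangle\le-3a$ on $S_i$. For large $t_i$, the vector $q=q^i-\nabla h_{i-1}(p^i)/t_i$ satisfies $\langle q,z-p^i\rangle\le-2a$ on $S_i$. Define
$$h_i(x)=h_{i-1}(x)+t_ia\,\chi\big(1+\langle q,x-p^i\rangle/a\big).$$
The new term is convex and nonnegative, and it vanishes near $S_i$. Also $\nabla h_i(p^i)=t_iq^i$. By taking $t_i$ large enough, we ensure that $h_i(p^i)\ge h_{i-1}(p^{i-1})+1$.

Since $\rho_i\to+\infty$, the added terms form a locally finite sum. Hence $h=\lim h_i$ is smooth and strongly convex, with minimizer $0$. It satisfies $\nabla h(p^i)=t_iq^i$ and $h(p^i)\ge h(p^{i-1})+1$.

Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi'>0$ and $\varphi'(h(p^i))=1/t_i$, and with $\varphi'=1$ at distance more than $1/4$ from all the values $h(p^i)$. Then $\varphi(t)\to+\infty$ as $t\to+\infty$, and $f=\varphi\circ h$ has the required properties. □
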